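\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{\bf The Bartlett Identities Determine a Conjugate Log-Linear Posterior Exactly When the Model Is Decomposable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The curvature diagnostic of Kang, Hughes and Haran assesses a Monte Carlo sample by checking the second Bartlett identity of the posterior. Its authors suggest strengthening it with identities of higher order. We ask whether a distribution that satisfies the identities of every order must be the posterior. For conjugate posteriors in finite exponential families, this holds if and only if the posterior characteristic function has no real zero, and the identities then also determine weak convergence. Our main theorem decides this condition for all hierarchical log-linear models. If the model is decomposable, every conjugate posterior is determined. If it is not, no conjugate posterior is determined, whatever the data and the hyperparameters. In that case some distribution at total variation distance more than $0.3$ from the posterior satisfies all the identities and also matches any prescribed finite list of posterior expectations. For the Ising model with free fields and couplings, the identities suffice exactly when the graph is a forest.
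\end{abstract}

\noindent{\it Keywords:} Bartlett identity, Decomposable model, Doubly intractable distribution, Mellin--Barnes integral, Tauberian theorem

\section{Introduction}

Posteriors for Markov random fields and related models contain a normalizing function that usually cannot be evaluated. Many practical samplers for them are asymptotically inexact, so their output has to be checked against the intended target. \citet{Kang} proposed the curvature diagnostic (CD) for this purpose. It tests the second Bartlett identity \citep{Bartlett}, which says that the Hessian of the posterior density, divided by the density, has posterior mean zero. A Monte Carlo version of the CD has since been applied to lattice and network models \citep{Haran,Duenas}. Kang et al.\ point out that a wrong distribution can satisfy this one identity, and they propose higher-order identities as a direction for further work.

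It is known that finitely many expectations cannot identify a continuous target. This motivated the Stein discrepancies of \citet{GM15,GM17} as replacements for the score diagnostics of \citet{Fan}. \citet{Srinivasan} identify the moments that a finite polynomial Stein class controls for a Gaussian target, and \citet{Smola} proves a general impossibility theorem for finite lists of diagnostics. These results do not cover the infinite family of all Bartlett identities. For a Gaussian target that family prescribes the mean of every Hermite polynomial and so does identify the target. Since posteriors are often nearly Gaussian, one might expect every sampling error to be exposed at some order. We have found no work that examines this expectation.

In this article we settle the matter for hierarchical log-linear models with conjugate priors. The answer does not depend on the data, the sample size or the hyperparameters: the identities determine the posterior if and only if the model is decomposable. Decomposable models have explicit posteriors that can be sampled directly \citep{DL}. Within this class, therefore, the identities are sufficient only where an inexact sampler is not needed.

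The proof has two parts. The first reduces the question to the existence of a real zero of the posterior characteristic function. It is an application of the Tauberian theorem of \citet{Wiener}, close to the classical use of that theorem for bounded completeness of location families \citep{GS,Mattner}. The second part, which is the main contribution, produces zeros for every non-decomposable model and every conjugate posterior. The characteristic function is a ratio of conjugate normalizing constants, one of them at complex hyperparameters. \citet{MLD} and \citet{LM} study these constants at real hyperparameters. They are also Euler--Mellin integrals, whose continuation and poles are described by \citet{NP} and \citet{BFP}, and we borrow an integration by parts from those papers. Decomposable graphical models have other characterizations, such as rationality of the maximum likelihood estimator \citep{GMS}. To our knowledge the characterization by zeros is new.

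Section~\ref{sec:bartlett} defines the identities and the diagnostics built on them. Section~\ref{sec:criterion} gives the general criterion, and Section~\ref{sec:loglinear} gives the main theorem. Section~\ref{sec:app} treats Ising and network models, and Section~\ref{sec:disc} discusses the scope of the results. Proofs are in the appendices.

\section{Bartlett Identities and Curvature Diagnostics}
\label{sec:bartlett}

Let the target $P$ have a smooth positive density $\rho$ on $\R^p$ and characteristic function $\varphi$. (The symbol $\pi$ always denotes the number.) For a multi-index $\alpha\ne0$ put
\[
B_\alpha(\theta)=\partial^\alpha\rho(\theta)/\rho(\theta).
\]
Up to sign, these are the functions of \citet{Bhat} for the location family generated by $\rho$. They do not depend on the normalization of $\rho$, and $\E_PB_\alpha=0$ when the derivatives of $\rho$ are integrable. The functions with $|\alpha|=1$ form the score. Those with $|\alpha|=2$ are the entries of $\nabla^2\log\rho+(\nabla\log\rho)(\nabla\log\rho)^\top$.

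Given a finite set $\mathcal A$ of nonzero multi-indices and independent draws $\theta^{(1)},\dots,\theta^{(n)}$, let $d=(B_\alpha)_{\alpha\in\mathcal A}$ and
\begin{equation}\label{eq:CD}
\mathcal C_n^{\mathcal A}=n\,d_n^\top V_n^{-1}d_n,\qquad
d_n=\frac1n\sum_{i=1}^n d(\theta^{(i)}),\qquad
V_n=\frac1n\sum_{i=1}^n d(\theta^{(i)})d(\theta^{(i)})^\top .
\end{equation}
The CD is the case $\mathcal A=\{|\alpha|=2\}$, and larger sets give its higher-order extensions.

\begin{definition}
A probability distribution $Q$ \emph{satisfies the Bartlett identities} if $\E_QB_\alpha=0$ for all $\alpha\neq0$. The identities \emph{determine $P$} if no $Q\ne P$ satisfies them. They \emph{determine convergence to $P$} if, for every sequence of probability distributions $Q_n$, weak convergence $Q_n\Rightarrow P$ is equivalent to $\E_{Q_n}B_\alpha\to0$ for all $\alpha\ne0$.
\end{definition}

\section{A General Criterion}
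\label{sec:criterion}

We work under the following regularity condition.

\begin{assumption}\label{ass}
The density $\rho$ is positive and log-concave. For some $\delta>0$ and $\kappa<\infty$ it extends holomorphically to $\{z\in\C^p:\|\Im z\|_\infty<\delta\}$, and $|\rho(\theta+z)|\le\kappa\rho(\theta)$ for all $\theta\in\R^p$ and all $z\in\C^p$ with $\|z\|_\infty<\delta$.
\end{assumption}

Consider an exponential family $f(x\mid\theta)=e^{\theta^\top S(x)}/c(\theta)$ on a finite sample space. Every proper density of the conjugate form $\rho(\theta)\propto e^{\theta^\top t}c(\theta)^{-m}$, $m>0$, satisfies Assumption~\ref{ass}. Indeed, $\log c$ is convex, and $c(\theta+z)/c(\theta)=\E_\theta e^{z^\top S}$ is within $1/2$ of $1$ for all small $z$, uniformly in $\theta$.

\begin{theorem}\label{thm:criterion}
Under Assumption~\ref{ass} the following are equivalent.
\begin{enumerate}
\item[(i)] The Bartlett identities determine $P$.
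\item[(ii)] The Bartlett identities determine convergence to $P$.
\item[(iii)] The characteristic function $\varphi$ has no zero in $\R^p$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:criterion} contains the proof. The role of a zero is easy to see. If $\varphi(\omega)=0$ and the derivatives of $\rho$ are integrable, integration by parts gives
\begin{equation}\label{eq:cos}
\int\partial^\alpha\rho(\theta)\cos(\omega^\top\theta+\beta)\,d\theta
=\Re\{e^{i\beta}(-i\omega)^\alpha\varphi(\omega)\}=0
\end{equation}
for all real $\beta$ and all $\alpha$, including $\alpha=0$. Hence $\rho(\theta)\{1+\cos(\omega^\top\theta+\beta)\}$ is a second probability density that satisfies every identity.

\section{Hierarchical Log-Linear Models}
\label{sec:loglinear}

\subsection{Models and Conjugate Posteriors}

Let $V$ be a finite set of variables, where variable $j$ has levels $0,\dots,n_j-1$ and $n_j\ge2$. Let $\X$ be the set of cells $x=(x_j)_{j\in V}$. A hierarchical model is specified by a family $\Delta$ of subsets of $V$ that contains the singletons and is closed under taking subsets. Let $L\subset\R^\X$ be the span of the functions that depend only on $x_G$ for some $G\in\Delta$. The model is
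\[
f(x\mid\theta)=e^{\eta_x(\theta)}\Big/\sum_{x'\in\X}e^{\eta_{x'}(\theta)},
\]
where $\theta\mapsto\eta(\theta)$ is a linear bijection from $\R^p$ onto a complement of the constants in $L$. The choice of bijection does not affect our results. All discrete undirected graphical models are of this form.

A \emph{split} of $\Delta$ is a pair of proper subsets $V_1,V_2$ of $V$ such that $V_1\cap V_2\in\Delta$ and every member of $\Delta$ lies in $V_1$ or in $V_2$. Its two \emph{parts} are the restrictions of $\Delta$ to $V_1$ and to $V_2$. The model is \emph{decomposable} if $V\in\Delta$ or if it has a split with decomposable parts. Equivalently, $\Delta$ consists of the complete subsets of a chordal graph \citep{Lauritzen}.

We consider targets
\begin{equation}\label{eq:post}
\rho(\theta)\propto\prod_{x\in\X}f(x\mid\theta)^{s_x},\qquad s\in(0,\infty)^\X .
\end{equation}
These are exactly the proper conjugate distributions of \citet{DY}; see \citet[Lemma~3.1]{MLD}. Observing data adds the cell counts to $s$. The posterior under a flat prior also has this form whenever it is proper.

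\subsection{A Dichotomy}

\begin{theorem}\label{thm:main}
Let $P$ have the density \eqref{eq:post}, for any hierarchical model and any $s\in(0,\infty)^\X$.
\begin{enumerate}
\item[(i)] If the model is decomposable, then $\varphi$ has no real zero. The Bartlett identities determine $P$ and convergence to $P$.
\item[(ii)] If the model is not decomposable, then the real zeros of $\varphi$ form an unbounded set. The Bartlett identities do not determine $P$.
\end{enumerate}
\end{theorem}

Part (i) follows from Theorem~\ref{thm:criterion} and the known gamma-function formula for the normalizing constant \citep{DL,MLD}. For part (ii), a complex zero of $\varphi$ would not be enough, since it would only give a real zero for some other value of $s$. We instead construct a rectangle of real frequencies. Along two opposite sides, a suitably normalized $\varphi$ rotates about the origin in opposite directions. Along the other two it cannot rotate enough to compensate, and this forces a zero. Appendix~\ref{app:main} gives the full argument.

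Because the zeros are unbounded, finitely many further checks cannot repair the failure.

\begin{corollary}\label{cor}
Let $P$ be as in Theorem~\ref{thm:main}(ii), and let $g_1,\dots,g_k$ be $P$-integrable functions. There is a distribution $Q$, with a smooth positive density at most $2\rho$, that satisfies all the Bartlett identities and has
\[
\E_Qg_j=\E_Pg_j\quad(j=1,\dots,k),\qquad \sup_A|Q(A)-P(A)|>0.3 .
\]
For every finite $\mathcal A$, the statistic \eqref{eq:CD} has the same limiting $\chi^2(|\mathcal A|)$ distribution under independent sampling from $Q$ as from $P$.
\end{corollary}

The proof is in Appendix~\ref{app:cor}. Against this single alternative, the test of every fixed order has asymptotic power equal to its level.

\section{Applications}
\label{sec:app}

\subsection{The Ising Model with Free Couplings}

On a finite graph, let
\[
f(x\mid\theta)\propto\exp\Big\{\sum_j\theta_jx_j+\sum_{j\sim k}\theta_{jk}x_jx_k\Big\},\qquad x_j=\pm1 .
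\]
The nonempty members of $\Delta$ are the vertices and edges, so the model is decomposable exactly when the graph is a forest. On a forest the identities determine every conjugate posterior. On a graph with a cycle they determine none. The same holds for general pairwise models with any numbers of levels.

\subsection{The One-Parameter Ising Model}

The Ising model used by \citet{Kang} has one common coupling and no field. It is not hierarchical, but its smallest lattice gives an explicit instance of Theorem~\ref{thm:criterion}. On the $2\times2$ lattice, $c(\theta)=4(\cosh4\theta+3)$, and 12 of the 16 configurations have sufficient statistic zero. Observe one of these and use a flat prior on $\R$. With $a=\log(1+\sqrt2)$ we have $\cosh2a=3$, so
\[
\rho(\theta)=\frac{\tanh(2\theta+a)-\tanh(2\theta-a)}{2a}.
\]
The sum $\sum_{k\in\mathbb Z}a\rho(ka+t)$ telescopes to $1$ for every $t$. Let $Q$ put mass $a\rho(ka)$ at $ka$. Differentiating the sum at $t=0$ shows that $Q$ satisfies the identities of all orders. Yet $Q$ is discrete, and it puts mass $\tanh a=1/\sqrt2$ on the single point $\theta=0$.

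\subsection{Network Models with Gaussian Priors}

For Gaussian priors we have a weaker statement, which applies to every exponential random graph model with linear parameters and to one-parameter Ising models of every size.

\begin{proposition}\label{prop}
Fix a minimal exponential family on a finite sample space, a nonempty data set, and a positive definite matrix $\Sigma$. There is a prior mean $\mu$ such that the Bartlett identities do not determine the posterior under the prior $\mathrm N(\mu,\Sigma)$.
\end{proposition}

The proof, in Appendix~\ref{app:prop}, uses the classical fact that an entire characteristic function of order at most two with no complex zeros is Gaussian \citep[see][]{Lukacs}.

\section{Discussion}
\label{sec:disc}

Adding higher-order identities to the curvature diagnostic eventually exposes every wrong distribution in a decomposable model. In any other hierarchical model, some wrong distributions pass at all orders. This is so however large the data set is, and hence however close the posterior is to Gaussian. It is also unrelated to Monte Carlo error in the normalizing function, since we have assumed that each $B_\alpha$ is evaluated exactly. A kernel Stein discrepancy with a $C_0$-universal kernel does separate the distribution in Corollary~\ref{cor} from the posterior \citep{CSG}. Higher-order curvature diagnostics therefore cannot replace the second, Stein-based diagnostic of \citet{Kang}.

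The results have limits. They concern the natural parametrization and priors of full support; for a truncated prior the identities acquire boundary terms. The zeros we construct have high frequency, so the resulting perturbations are large in total variation but may have little effect on smooth summaries. We have not located the zero nearest the origin, and we do not claim that any standard sampler makes errors of this form.

\appendix

\section{Proof of Theorem~\ref{thm:criterion}}
\label{app:criterion}

By Cauchy's estimate each $B_\alpha$ is bounded and continuous, so the derivatives of $\rho$ are integrable. Constant sequences show that (ii) implies (i), and \eqref{eq:cos} shows that (i) implies (iii).

Assume (iii). If $Q_n\Rightarrow P$, then $\E_{Q_n}B_\alpha\to\E_PB_\alpha=0$. Conversely, suppose that $\E_{Q_n}B_\alpha\to0$ for all $\alpha\neq0$, and put
\[
F_n(z)=\int\frac{\rho(\theta+z)}{\rho(\theta)}\,Q_n(d\theta),\qquad\|\Im z\|_\infty<\delta .
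\]
Iterating Assumption~\ref{ass} bounds the integrand uniformly in $\theta$ and locally uniformly in $z$. Thus the $F_n$ form a normal family. Their Taylor coefficients at $0$ converge to those of the constant $1$, so $F_n\to1$ locally uniformly.

We next show that $(Q_n)$ is tight. Let $\theta_0$ be a mode, and choose $r$ such that $\rho\le\rho(\theta_0)/e$ on the sphere $\|\theta-\theta_0\|_2=r$. By concavity, $\log\rho$ decreases at rate at least $1/r$ along every ray from $\theta_0$ beyond this sphere. If $\|\theta-\theta_0\|_2\ge r+T$, a step of length $T$ toward $\theta_0$ therefore multiplies $\rho$ by at least $e^{T/r}$. A further step of length less than $\delta$ loses at most a factor $\kappa$. Integrating $F_n(t)$ over the real ball $\|t\|_2\le T+\delta$ gives
\[
\limsup_nQ_n(\|\theta-\theta_0\|_2\ge r+T)\le\kappa(1+T/\delta)^pe^{-T/r},
\]
which tends to zero as $T\to\infty$.

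Let $Q$ be a weak limit point and put $\mu(d\theta)=Q(d\theta)/\rho(\theta)$. Then $\int\rho(\theta+t)\,\mu(d\theta)=1$ for all real $t$. Since $\rho$ is bounded below on the unit ball, $\mu$ gives uniformly bounded mass to all unit balls. For a continuous probability density $\psi$ of compact support, the function $g=\mu*\psi-1$ is thus bounded, and $\int\rho(\theta+t)g(\theta)\,d\theta=0$ for all $t$.

Wiener's theorem states that the translates of an integrable function span a dense subspace of $L^1(\R^p)$ if its Fourier transform has no zero. Hence $g=0$. As $\psi$ is arbitrary, $\mu$ is Lebesgue measure and $Q=P$. \qed

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

By Theorem~\ref{thm:criterion}, only the claims about zeros need proof. We write $\ip{w}{\eta}=\sum_xw_x\eta_x$, $\|\cdot\|$ for the maximum norm, and $\one_x$ for the indicator of cell $x$. Vectors indexed by a subset of $\X$ are extended by zero when needed. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the model and on $s$, but never on the large parameter $R$ introduced below.

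\subsection{Reduction to models without a split}

For nonempty $E\subset\X$, let $L_E$ be the space of restrictions to $E$ of members of $L$. By duality of polyhedral cones,
\[
\K_E:=(0,\infty)^E+L_E^\perp=\{u\in\R^E:\ip ug>0\text{ for all nonzero }g\in L_E\text{ with }g\ge0\}.
\]
For $\Re w\in\K_E$ define
\[
I_E(w)=\int_{L_E}\exp\Big\{\ip w\eta-\sum_{x\in E}e^{\eta_x}\Big\}\,d\eta ,
\]
and write $I=I_\X$. The integrand decays exponentially, and $I_E$ is holomorphic. We use repeatedly that $\int_\R\exp(a\tau-Ze^\tau)\,d\tau=\Gamma(a)Z^{-a}$ for $\Re a>0$ and $Z>0$.

Let $H=\{\omega\in\R^\X:\sum_x\omega_x=0\}$. Integrating first along the constant functions gives $I(w)=c\,\Gamma(\sum_xw_x)\int\prod_xf(x\mid\theta)^{w_x}d\theta$. Hence
\begin{equation}\label{eq:cf}
\E_P\,e^{i\ip\omega{\eta(\theta)}}=I(s+i\omega)/I(s),\qquad\omega\in H .
\end{equation}
Every real linear functional of $\theta$ has the form $\ip\omega{\eta(\theta)}$ with $\omega\in H$, so \eqref{eq:cf} is the characteristic function.

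If $V\in\Delta$, then $I(w)=\prod_x\Gamma(w_x)$. Suppose instead that $V_1,V_2$ is a split, and put $S=V_1\cap V_2$. Let $I^{(1)},I^{(2)}$ be the integrals for the two parts. Let $w^{(1)},w^{(2)},w^S$ be the marginal tables of $w$ on $V_1,V_2,S$. For $\Re w\in(0,\infty)^\X$,
\begin{equation}\label{eq:split}
I(w)=c\,I^{(1)}(w^{(1)})\,I^{(2)}(w^{(2)})\Big/\prod_{x_S}\Gamma(w^S_{x_S}).
\end{equation}
To see this, write $\eta=\eta^0+\eta^1+\eta^2$. Here $\eta^0$ is an arbitrary function of $x_S$, and $\eta^k$ lies in a fixed complement of these functions in the model space of part $k$. Integrating out $\eta^0$ produces
\[
\prod_{x_S}\Gamma(w^S_{x_S})\{Z_1(x_S)Z_2(x_S)\}^{-w^S_{x_S}},
\]
where $Z_k(x_S)$ is the sum of $e^{\eta^k}$ over the variables in $V_k\setminus S$. The integrals over $\eta^1$ and $\eta^2$ now separate. The same calculation for each part gives \eqref{eq:split}.

The gamma function has neither zeros nor poles in the right half-plane, so part (i) follows by induction on $|V|$. If a non-decomposable model has a split, one of its parts is non-decomposable. Every real table with total zero for that part is the marginal of a member of $H$. By \eqref{eq:split}, an unbounded set of zeros for the part gives one for the whole model. It therefore suffices to prove (ii) when $V\notin\Delta$ and $\Delta$ has no split. We assume this from now on.

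\subsection{A subtable with a single constraint}

\begin{lemma}\label{lem:face}
There are a set $F\subset\X$, functions $y\in L$ and $\chi:F\to\{-1,1\}$, and an integer $q\ge2$ such that:
\begin{enumerate}
\item[(a)] $F$ is the zero set of a nonnegative member of $L$;
\item[(b)] $|y_x|=1$ for $x\in F$, and $|y_x|<1$ for $x\notin F$;
\item[(c)] $L_F$ is the orthogonal complement of $\chi$ in $\R^F$;
\item[(d)] each of the four values of $(y_x,\chi_x)$ is taken by exactly $q$ cells of $F$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call distinct variables $j,k$ adjacent if $\{j,k\}\in\Delta$. Let $M$ be a maximal member of $\Delta$, and let $K=V\setminus M\ne\emptyset$. The set $K$ is connected, since a partition $K=K_1\cup K_2$ with no adjacency between the pieces would give the split $M\cup K_1$, $M\cup K_2$. Each $j\in M$ is adjacent to some $k(j)\in K$, since otherwise $M$ and $V\setminus\{j\}$ would form a split.

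Call $G\subset M$ extendable if $G\cup\{k\}\in\Delta$ for some $k\in K$. Singletons are extendable and $M$ is not. Let $W$ be a minimal non-extendable subset of $M$, so that $|W|\ge2$. Put $\Lambda_j=\{0,1\}$ for $j\in W\cup K$ and $\Lambda_j=\{0\}$ for $j\in M\setminus W$. Define
\[
F=\{x:\ x_j\in\Lambda_j\text{ for all }j,\text{ and }x_k\text{ is the same for all }k\in K\}.
\]
For (a), add the indicators of $x_j\notin\Lambda_j$ over $j\in V$ and the indicators of $x_k\ne x_{k'}$ over adjacent $k,k'\in K$.

Let $\epsilon(0)=1$, $\epsilon(1)=-1$, and $\epsilon=0$ at all other levels. Put
\[
y_x=\frac1{|V|}\Big\{\sum_{k\in K}\epsilon(x_k)+\sum_{j\in M}1\{x_j\in\Lambda_j\}\,\epsilon(x_{k(j)})\Big\}.
\]
Then $y\in L$ and $|y_x|\le1$. Equality holds exactly when the $|V|$ terms are all $1$ or all $-1$, that is, when $x\in F$. This gives (b).

The signs $\sigma_0=y_x$ and $\sigma_j=\epsilon(x_j)$, $j\in W$, identify $F$ with $\{-1,1\}^{|W|+1}$. Let $\chi=\sigma_0\prod_{j\in W}\sigma_j$. A member of $\Delta$ either misses $K$ or does not contain $W$. A function of its variables, restricted to $F$, therefore omits one of the signs and is orthogonal to $\chi$. Every product of distinct signs other than $\chi$ lies in $L_F$, because $W\in\Delta$ and all proper subsets of $W$ are extendable. This proves (c), and (d) holds with $q=2^{|W|-1}$.
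\end{proof}

\subsection{Basic estimates}

Define
\[
J_E(w)=e^{-i\pi\ip wy/2}I_E(w),\qquad J=J_\X,\qquad\gamma_x(z)=e^{-i\pi y_xz/2}\,\Gamma(z).
\]
The functions $J$ and $I$ have the same zeros. For $\Re w$ in a compact subset of $\K_E$,
\begin{equation}\label{eq:upper}
|J_E(w)|\le C(1+\|w\|)^C .
\end{equation}
To prove this, shift the contour in $I_E$ by $i(\pi/2-\varepsilon)y$, where $0<\varepsilon\le1$. Since $|y_x|\le1$, the real part of each shifted $e^{\eta_x}$ stays at least $e^{\eta_x}\sin\varepsilon$. This justifies the shift and gives
\[
|J_E(w)|\le e^{\varepsilon\ip{\Im w}y}(\sin\varepsilon)^{-\sum_x\Re w_x}I_E(\Re w).
\]
Now take $\varepsilon=1/(1+|\ip{\Im w}y|)$.

For $\Re w\in(0,\infty)^E$, the integrand of $I_E$ is a Schwartz function on all of $\R^E$, with Fourier transform $\prod_x\Gamma(w_x+it_x)$. Its integral over $L_E$ is a constant times the integral of its transform over $L_E^\perp$. Since $y\in L$, we obtain the Mellin--Barnes formula
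\begin{equation}\label{eq:MB}
J_E(w)=c\int_{L_E^\perp}\prod_{x\in E}\gamma_x(w_x+it_x)\,dt .
\end{equation}
By Stirling's formula, for bounded real $a$ and for $a+i\tau$ bounded away from the poles,
\begin{equation}\label{eq:stirling}
|\gamma_x(a+i\tau)|\asymp(1+|\tau|)^{a-1/2}\exp\{-\pi(|\tau|-y_x\tau)/2\}.
\end{equation}
For $x\in F$, the exponential factor is $1$ if $\tau$ has the sign of $y_x$ and is $e^{-\pi|\tau|}$ otherwise. For $x\notin F$ it decays exponentially in both directions.

We also need some standard facts about bounded holomorphic functions.

\begin{lemma}\label{lem:jensen}
Let $U\subset\C^d$ be open and connected. Let $Z\subset U$ be compact, $O\subset U$ open and nonempty, and $\mathcal B\subset U\cap\R^d$ a closed cube. There is $C$, depending only on these sets, with the following property. If $g$ is holomorphic on $U$, $|g|\le1$, and $\max_Z|g|\ge e^{-A}$, then:
\begin{enumerate}
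\item[(a)] $\sup_O|g|\ge e^{-CA}$;
\item[(b)] $\int_{\mathcal B}\log(1/|g|)\le CA$;
\item[(c)] if $d=1$ and $g$ has no zero on $\mathcal B$, the variation of $\arg g$ on $\mathcal B$ is at most $CA$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a), which does not involve $\mathcal B$, is the three circles theorem applied along a chain of balls. For (b) and (c), subdivide and rescale so that $\mathcal B=[-1,1]^d$ and $U$ contains the polydisc of radius $4$. By (a), the closed unit polydisc contains a point $z^0$ with $A':=\log(1/|g(z^0)|)\le CA$.

Let $d=1$. Divide $g$ by the Blaschke factors of the disc $|z|<4$ that correspond to its zeros in $|z|\le3$. The quotient $g_1$ satisfies $|g_1|\le1$. At $z^0$ each factor has modulus at most an absolute constant less than $1$, so there are at most $CA'$ factors. Each contributes a bounded amount to the integral in (b) and to the variation in (c). The function $\log(1/|g_1|)$ is nonnegative and harmonic in $|z|<3$ and is at most $A'$ at $z^0$. Harnack's inequality bounds it and its gradient by $CA'$ on $[-1,1]$. This proves (b) and (c) with the bound $CA'$. For $d>1$, apply the one-variable form of (b) to each coordinate in turn.
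\end{proof}

\subsection{Two dominant terms on the subtable}

Choose distinct cells $a_1,b_1,a_2,b_2,a_3\in F$ at which $(y,\chi)$ equals $(1,1)$, $(-1,-1)$, $(-1,1)$, $(1,-1)$ and $(1,1)$, respectively. Call the cells of $F\setminus\{a_1,b_1,a_2,b_2\}$ \emph{outer}. There are $q-1\ge1$ outer cells of each of the four types, and $a_3$ is one of them. For large $R$ put
\[
\ell=\lceil\log^2R\rceil,\qquad D=\ell^2,\qquad\nu=(q-1)\log\frac{R^2-1}3\ \ge\ \log R .
\]
Define $\omega=\omega(r,u_1,u_2)\in\R^F$ by
\[
\omega_{a_1}=R+r,\quad\omega_{b_1}=-R-r+u_1,\quad\omega_{a_2}=-R-r,\quad\omega_{b_2}=R+r-u_2,
\]
and, at outer cells,
\[
\omega_x=2Ry_x\ \text{ if }\chi_x=-1,\qquad
\omega_x=R^2y_x+(u_2-u_1)1\{x=a_3\}\ \text{ if }\chi_x=1 .
\]
The entries sum to zero. Let $v=\partial\omega/\partial r=\one_{a_1}-\one_{b_1}-\one_{a_2}+\one_{b_2}$. Our rectangle of frequencies, folded along $u_1=u_2=0$, is
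\[
\Omega_R=\{\omega(r,u_1,u_2):\ 0\le r\le D,\ \ 0\le u_1,u_2\le\ell,\ \ u_1u_2=0\}\subset H .
\]

\begin{lemma}\label{lem:two}
Let $\mathcal S\subset(0,\infty)^F$ be compact. There is $C$ such that, for every $N$, there are meromorphic functions $T_1,T_2$ on $\C^F$ with the following properties. For all sufficiently large $R$, uniformly over $w$ with $\Re w\in\mathcal S$ and $\Im w$ within distance $\ell/4$ of $\Omega_R$:
\begin{enumerate}
\item[(a)] $|J_F(w)-T_1(w)-T_2(w)|\le R^{-N}$;
\item[(b)] $R^{-C}\le e^{\pi\lambda_k}|T_k(w)|\le R^C$, where $\lambda_k=\max\{0,-y_{b_k}\Im(w_{a_k}+w_{b_k})\}$;
\item[(c)] on the complex disc $|\zeta|\le R^{1/3}$, the function $T_k(w+i\zeta v)$ is holomorphic and equals $T_k(w)\exp\{(-1)^ki\nu\zeta\}\{1+o(1)\}$, uniformly in $\zeta$.
\end{enumerate}
\end{lemma}

Note that $\lambda_k=u_k$ when $\Im w=\omega(r,u_1,u_2)\in\Omega_R$. Increasing $u_k$ thus suppresses $T_k$.

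\begin{proof}
By \eqref{eq:MB} and Lemma~\ref{lem:face}(c), $J_F(w)$ is a nonzero constant times the integral of $\prod_{x\in F}\gamma_x(w_x+\chi_xz)$ along $\Re z=0$. The pole at $z=-w_{a_k}-j$, for $k\in\{1,2\}$ and an integer $j\ge0$, contributes
\[
T_{k,j}(w)=c_{k,j}\prod_{x\in F\setminus\{a_k\}}\gamma_x\big(w_x-\chi_x(w_{a_k}+j)\big),
\]
where $c_{k,j}$ is a nonzero complex constant. For $x\ne b_k$, the table gives the imaginary part of the argument, up to $O(D)$, and its rate of change $v_x-\chi_xv_{a_k}$ in the direction $v$.
\begin{center}
\begin{tabular}{lcccc}
\toprule
&\multicolumn{2}{c}{$k=1$}&\multicolumn{2}{c}{$k=2$}\\
Cell $x$&Imaginary part&Rate&Imaginary part&Rate\\
\midrule
$a_{3-k}$&$-2R$&$-2$&$2R$&$2$\\
$b_{3-k}$&$2R$&$2$&$-2R$&$-2$\\
outer, $\chi_x=-1$&$(2y_x+1)R$&$1$&$(2y_x-1)R$&$-1$\\
outer, $\chi_x=1$&$y_xR^2-R$&$-1$&$y_xR^2+R$&$1$\\
\bottomrule
\end{tabular}
\end{center}
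Every imaginary part in the table has the sign of $y_x$. The remaining argument, $w_{b_k}+w_{a_k}+j$, has positive real part, imaginary part $O(\ell)$, and rate zero. Hence \eqref{eq:stirling} gives (b) for $T_{k,0}$.

Let $\tau_x\ge R$ be the modulus of the imaginary part shown in the table. At $w+i\zeta v$ the corresponding argument is $iy_x\tau_x+O(R^{1/3})$. There $\gamma_x$ has no pole, and $\gamma_x'/\gamma_x=\log\tau_x+O(R^{-2/3})$. The table gives
\[
\sum_{x\ne a_k,b_k}(v_x-\chi_xv_{a_k})\log\tau_x
=(-1)^k(q-1)\log\frac{(R^2-R)(R^2+R)}{3R\cdot R}=(-1)^k\nu .
\]
Integrating the logarithmic derivative from $0$ to $\zeta$ proves (c) for $T_{k,0}$.

By the recurrence for $\Gamma$, the ratio $T_{k,j+1}/T_{k,j}$ is a constant times
\[
\prod_{\chi_x=-1}(w_x+w_{a_k}+j)\Big/\prod_{\chi_x=1,\ x\ne a_k}(w_x-w_{a_k}-j-1).
\]
The numerator has $2q$ factors that are $O(R)$. The denominator has one factor of order $R$ and $2q-2$ factors of order $R^2$. For fixed $j$ the ratio is therefore $O(R^{3-2q})=O(1/R)$, both at $w$ and at $w+i\zeta v$. So for any fixed integer $N'$, the sum $T_k=\sum_{j=0}^{N'}T_{k,j}$ equals $T_{k,0}\{1+O(1/R)\}$ and satisfies (b) and (c).

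To prove (a), choose $\beta\in[N',N'+1]$ at distance at least $1/4$ from both sets $\Re w_{a_k}+\mathbb Z$, $k=1,2$. Replace the segment $|\Im z|\le3R/2$ of the contour by the other three sides of the rectangle whose left side lies on $\Re z=-\beta$. The only poles crossed are the simple poles $-w_{a_k}-j$ with $k\in\{1,2\}$ and $\Re w_{a_k}+j<\beta$.

On the horizontal sides and the two remaining rays, the factor for $a_1$ or for $a_2$ is exponentially small in $|\Im z|$ by \eqref{eq:stirling}, and the other factors are polynomially bounded. These pieces contribute $O(e^{-cR})$. On the left side, the $2q$ arguments with $\chi_x=-1$ are $O(R)$. Among those with $\chi_x=1$, the $2q-2$ outer ones have order $R^2$, and at least one of the other two has order $R$. By \eqref{eq:stirling}, this side contributes $O(R^{C+(3-2q)\beta})=O(R^{C-N'})$, where the exponent $C$ does not depend on $N'$.

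Finally, a term of $T_k$ whose pole was not crossed has $j\ge N'-C$, so it too is $O(R^{C-N'})$. Taking $N'$ large proves (a).
\end{proof}

\subsection{A lower bound for the full table}

Let $m=\sum_xs_x$ and $U_E=\{w\in\C^E:\sum_xw_x=m,\ \Re w\in\K_E\}$. This is a convex open subset of a complex affine space.

\begin{lemma}\label{lem:lower}
For every nonempty open $O\subset U_\X$ there is $C$ such that
\[
\sup_{w\in O}|J(w+i\omega)|\ge R^{-C}
\]
for all large $R$ and all $\omega\in\Omega_R$.
\end{lemma}

\begin{proof}
The evaluations $\eta\mapsto\eta_x$ generate a polyhedral cone in the dual of $L$. By Lemma~\ref{lem:face}(a), $F$ is the set of cells on one of its faces. Join that face to the whole cone by a chain of faces, each a facet of the next. For consecutive cell sets $E'\subset E$ in the chain, the members of $L_E$ that vanish on $E'$ are the multiples of a single $h$, which is positive on $E\setminus E'$.

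We prove the statement for $J_E$ and $U_E$ by induction along the chain. By \eqref{eq:upper} and Lemma~\ref{lem:jensen}(a), applied to $R^{-C}J_E(\cdot+i\omega)$ on a relatively compact convex open set, a lower bound $R^{-C}$ for the maximum on one fixed compact set implies such a bound on every fixed open set.

For $E=F$, let $w_0$ have all entries equal to $m/|F|$, and let $w_1=w_0+\varepsilon v$ with $\varepsilon=m/(2|F|)$. One of $u_1,u_2$ is zero, so Lemma~\ref{lem:two}(b) gives $\max(|T_1|,|T_2|)\ge R^{-C}$ at both $w_0+i\omega$ and $w_1+i\omega$. By Lemma~\ref{lem:two}(c) with $\zeta=-i\varepsilon$, the ratio $|T_2/T_1|$ changes between these points by the factor $e^{2\nu\varepsilon}\{1+o(1)\}$, which tends to infinity. At one of the points the ratio is outside $[1/2,2]$, and there $|T_1+T_2|\ge R^{-C}/2$. Lemma~\ref{lem:two}(a) with $N=C+1$ completes this case.

For the step from $E'$ to $E$ we use the continuation device of \citet{NP} and \citet{BFP}. Put
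\[
\widetilde J(w)=e^{-i\pi\ip wy/2}\sum_{x\in E\setminus E'}h_xI_E(w+\one_x).
\]
This function is holomorphic, and obeys a bound of the form \eqref{eq:upper}, on the convex set
\[
\widetilde U=\Big\{w\in\C^E:\ \sum_xw_x=m,\ \ \Re w+\one_x\in\K_E\text{ for all }x\in E\setminus E'\Big\}.
\]
Clearly $U_E\subset\widetilde U$. Also $U_{E'}\subset\widetilde U$, because a nonzero nonnegative $g\in L_E$ either is nonzero on $E'$ or is a positive multiple of $h$.

On $U_E$, integration by parts in the direction $h$ gives $\widetilde J(w)=\ip whJ_E(w)$. On $U_{E'}$, integrate first along $h$ and use
\[
\int_\R\Big(\sum_{x\in E\setminus E'}h_xe^{\eta_x+\tau h_x}\Big)\exp\Big(-\sum_{x\in E\setminus E'}e^{\eta_x+\tau h_x}\Big)d\tau=1 .
\]
Since $L_E/\R h\cong L_{E'}$, this gives $\widetilde J(w)=cJ_{E'}(w)$.

The induction hypothesis now bounds the maximum of $|\widetilde J(\cdot+i\omega)|$ below by $R^{-C}$ on a fixed compact subset of $\widetilde U$. Lemma~\ref{lem:jensen}(a) transfers the bound to any bounded open $O\subset U_E$. As $\omega$ is supported on $F\subset E'$, the factor $\ip{w+i\omega}h=\ip wh$ is bounded on $O$. The bound for $J_E$ follows.
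\end{proof}

\subsection{The winding argument}

We claim that, for every large $R$, the function $\omega'\mapsto J(s+i\omega')$ has a zero in
\[
\{\omega'\in H:\ \|\omega'-\omega(0,0,0)\|\le3D\}.
\]
On this set $\ip{\omega'}y\ge R^2$, and $y\in L$. By \eqref{eq:cf}, the claim therefore gives an unbounded set of zeros of $\varphi$ and finishes the proof.

Suppose that the claim fails for some large $R$. The set is convex, so $J(s+i\omega')$ has a continuous argument on it. We compute the change in this argument around a translate of the boundary of $\Omega_R$.

\medskip\noindent\emph{Choice of the translate.}
By \eqref{eq:upper}, there are $C_0$ and $\varepsilon_0>0$ such that $|J(w+i\omega)|\le R^{C_0}$ whenever $\omega\in\Omega_R$, $\|\Re w-s\|\le\varepsilon_0$ and $\|\Im w\|\le R$. Fix a cube $\mathcal B$, in linear coordinates on $H$, that lies in $\{\|\xi\|\le1\}$. For $\xi\in\mathcal B$ put
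\[
Y(\xi,\omega)=\log\frac{R^{C_0}}{|J(s+i\xi+i\omega)|}\ge0 .
\]
By Lemmas~\ref{lem:lower} and \ref{lem:jensen}(b), the average of $Y(\cdot,\omega)$ over $\mathcal B$ is at most $C\log R$, uniformly in $\omega\in\Omega_R$.

Let $\omega^1=\omega(0,0,\ell)$ and $\omega^2=\omega(0,\ell,0)$. Let $\mathcal P$ consist of the $4\ell+2$ points of $\Omega_R$ with $r\in\{0,D\}$ and integer $u_1,u_2$. By averaging, we can fix $\xi\in\mathcal B$ such that
\begin{equation}\label{eq:xi}
\ell\,Y(\xi,\omega^1)+\ell\,Y(\xi,\omega^2)+\sum_{\omega\in\mathcal P}Y(\xi,\omega)\le C\ell\log R .
\end{equation}

\medskip\noindent\emph{The short sides.}
The sides $r=0$ and $r=D$ each consist of $2\ell$ unit steps between points of $\mathcal P$. Along a step, $R^{-C_0}J$ is a holomorphic function of the step parameter, bounded by $1$ on a fixed complex neighborhood of $[0,1]$. Lemma~\ref{lem:jensen}(c) bounds the change in argument along the step from $\omega$ by $CY(\xi,\omega)$. By \eqref{eq:xi}, the two short sides together contribute $O(\ell\log R)$.

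\medskip\noindent\emph{The long sides.}
For $k=1,2$ put $f_k(r)=J(s+i\xi+i\omega^k+irv)$. We show that
\begin{equation}\label{eq:long}
\arg f_k(D)-\arg f_k(0)=(-1)^k\nu D+O(\log R).
\end{equation}
By \eqref{eq:xi}, $|f_k(0)|\ge R^{-C_1}$ for a constant $C_1$. Apply Lemma~\ref{lem:two} with $\mathcal S=\{s_F\}$ and $N=C_1+2$, where the subscript $F$ denotes restriction.

The members of $L^\perp$ supported on $F$ are the multiples of $\chi$. Let $\mathcal T$ be a complement of $\R\chi$ in $L^\perp$. Integrating first along $\chi$ in \eqref{eq:MB} gives
\[
f_k(r)=\int_{\mathcal T}J_F(w^t+irv)\,\psi(t)\,dt,
\]
where
\[
w^t=s_F+i\xi_F+i\omega^k+it_F,\qquad\psi(t)=c\prod_{x\notin F}\gamma_x(s_x+i\xi_x+it_x).
\]
If $\mathcal T=\{0\}$, the integral means evaluation at $0$. Restriction to $\X\setminus F$ is injective on $\mathcal T$. Lemma~\ref{lem:face}(b) and \eqref{eq:stirling} therefore give $|\psi(t)|\le Ce^{-c\|t\|}$.

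By \eqref{eq:upper}, the region $\|t\|>\ell/5$ contributes at most $R^Ce^{-c\ell}$, which is smaller than any power of $R$. On the remaining region Lemma~\ref{lem:two} applies at $w^t+irv$ for $0\le r\le D$. There $\lambda_{3-k}\ge\ell/2$, so $T_{3-k}$ is also smaller than any power of $R$. Thus, with
\[
A_k(\zeta)=e^{-(-1)^ki\nu\zeta}\int_{\|t\|\le\ell/5}T_k(w^t+i\zeta v)\,\psi(t)\,dt,
\]
we have $e^{-(-1)^ki\nu r}f_k(r)=A_k(r)+O(R^{-N})$ on $[0,D]$.

By Lemma~\ref{lem:two}(b) and (c), $A_k$ is holomorphic and bounded by $R^C$ on $|\zeta|\le R^{1/3}$. Its Taylor polynomial $p_k$ of order $d$ approximates it on $[0,D]$ with error $O\{R^C(D/R^{1/3})^{d+1}\}$. For a suitable $d$ that does not depend on $R$, it follows that
\begin{equation}\label{eq:poly}
e^{-(-1)^ki\nu r}f_k(r)=p_k(r)+O(R^{-C_1-2}),\qquad0\le r\le D .
\end{equation}

Divide $[0,D]$ into unit intervals. Call an interval good if its distance from every root of $p_k$ is at least $1$, and bad otherwise. At most $3d$ intervals are bad. If $r$ lies in a good interval, every root $z$ satisfies $|z|\le(1+D)|r-z|$. Hence
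\[
|p_k(r)|\ge|p_k(0)|(1+D)^{-d}\ge R^{-C_1-1},
\]
and the left side of \eqref{eq:poly} equals $p_k(r)\{1+o(1)\}$. The good intervals form at most $3d+1$ runs. On each run the argument of $p_k$ changes by at most $\pi d$, so the argument of $f_k$ changes by $(-1)^k\nu$ times the length of the run, plus $O(1)$.

Each bad interval is within distance $3d$ of a good one, where $|f_k|\ge R^{-C_1-1}/2$. Moreover $|f_k|\le R^{C_0}$ on a complex neighborhood of $[-3d-1,D+3d+1]$ of fixed width. Lemma~\ref{lem:jensen}(c) shows that the argument of $f_k$ changes by $O(\log R)$ on each bad interval. Since $\nu=O(\log R)$, this proves \eqref{eq:long}.

\medskip\noindent\emph{Conclusion.}
The boundary traverses the two long sides in opposite directions, and the total change in argument is zero. By \eqref{eq:long} and the bound for the short sides, $2\nu D=O(\ell\log R)$. But $\nu D\ge\ell^2\log R$ and $\ell\to\infty$. This is a contradiction for large $R$, and the claim follows. \qed

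\section{Proof of Corollary~\ref{cor}}
\label{app:cor}

Let $\mathcal H$ be the real span of the functions $\cos(\omega^\top\theta+\beta)$ with $\varphi(\omega)=0$. Define $\Lambda h=(\E_P[hg_1],\dots,\E_P[hg_k])$, and choose a finite-dimensional subspace $\mathcal H_0\subset\mathcal H$ that $\Lambda$ maps bijectively onto $\Lambda\mathcal H$.

By Theorem~\ref{thm:main} there are zeros $\omega_j$ with $\|\omega_j\|\to\infty$. The average of $|\cos|$ over a period is $2/\pi$, so there are phases $\beta_j$ for which $h_j=\cos(\omega_j^\top\theta+\beta_j)$ has $\E_P|h_j|\ge2/\pi$. The Riemann--Lebesgue lemma gives $\Lambda h_j\to0$. Hence the elements $r_j\in\mathcal H_0$ with $\Lambda r_j=\Lambda h_j$ satisfy $\|r_j\|_\infty\to0$. Let $Q_j$ have density
\[
\rho\cdot\Big\{1+\frac{h_j-r_j}{1+\|r_j\|_\infty+1/j}\Big\}.
\]
This is smooth, positive and at most $2\rho$. By \eqref{eq:cos}, it integrates to one and satisfies all the identities. By construction it matches the expectations of $g_1,\dots,g_k$. Its total variation distance from $P$ is at least $1/\pi-o(1)$. Since $1/\pi>0.3$, we may take $Q=Q_j$ for large $j$.

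Under both $P$ and $Q$, the vector $(B_\alpha)_{\alpha\in\mathcal A}$ is bounded and has mean zero. Its covariance matrix is nonsingular. Otherwise $\sum_\alpha c_\alpha\partial^\alpha\rho=0$ for some nonzero $(c_\alpha)$, and the polynomial $\sum_\alpha c_\alpha(-i\omega)^\alpha$ would vanish near the origin, where $\varphi\neq0$. The central limit theorem and the law of large numbers now give the $\chi^2(|\mathcal A|)$ limit in both cases. \qed

\section{Proof of Proposition~\ref{prop}}
\label{app:prop}

Let $\mathcal L(\theta)\le1$ be the likelihood. The function
\[
M(w)=\int\exp(w^\top\theta-\theta^\top\Sigma^{-1}\theta/2)\,\mathcal L(\theta)\,d\theta
\]
is entire on $\C^p$, and $\log|M(w)|\le C(1+\|w\|^2)$. Suppose that it has no zero. Then $\log M$ is entire, and the Borel--Carath\'eodory inequality shows that it is a polynomial of degree at most two. The posterior for $\mu=0$ is then Gaussian, so $\log c(\theta)$ is a polynomial of degree at most two. This is impossible, because $\log c$ is both Lipschitz and strictly convex.

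Hence $M(\Sigma^{-1}\mu+i\omega)=0$ for some real $\mu$ and $\omega$. The posterior under $\mathrm N(\mu,\Sigma)$ then has $\varphi(\omega)=0$. Its derivatives are integrable, because all derivatives of $\log c$ of positive order are bounded. The conclusion follows from \eqref{eq:cos}. \qed

\begin{thebibliography}{99}

\bibitem[Bartlett(1953)]{Bartlett}
Bartlett, M.~S. (1953). Approximate confidence intervals. \emph{Biometrika}, 40:12--19.

\bibitem[Berkesch et~al.(2014)]{BFP}
Berkesch, C., Forsg{\aa}rd, J., and Passare, M. (2014). Euler--Mellin integrals and $A$-hypergeometric functions. \emph{Michigan Mathematical Journal}, 63:101--123.

\bibitem[Bhattacharyya(1946)]{Bhat}
Bhattacharyya, A. (1946). On some analogues of the amount of information and their use in statistical estimation. \emph{Sankhy\=a}, 8:1--14.

\bibitem[Chwialkowski et~al.(2016)]{CSG}
Chwialkowski, K., Strathmann, H., and Gretton, A. (2016). A kernel test of goodness of fit. In \emph{Proceedings of the 33rd International Conference on Machine Learning}, pages 2606--2615.

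\bibitem[Dawid and Lauritzen(1993)]{DL}
Dawid, A.~P. and Lauritzen, S.~L. (1993). Hyper Markov laws in the statistical analysis of decomposable graphical models. \emph{Annals of Statistics}, 21:1272--1317.

\bibitem[Diaconis and Ylvisaker(1979)]{DY}
Diaconis, P. and Ylvisaker, D. (1979). Conjugate priors for exponential families. \emph{Annals of Statistics}, 7:269--281.

\bibitem[Duenas-Herrera et~al.(2026)]{Duenas}
Duenas-Herrera, M.~P., Berg, S., and Haran, M. (2026). Bayesian inference for the automultinomial model with an application to landcover data. arXiv:2602.12216.

\bibitem[Fan et~al.(2006)]{Fan}
Fan, Y., Brooks, S.~P., and Gelman, A. (2006). Output assessment for Monte Carlo simulations via the score statistic. \emph{Journal of Computational and Graphical Statistics}, 15:178--206.

\bibitem[Geiger et~al.(2006)]{GMS}
Geiger, D., Meek, C., and Sturmfels, B. (2006). On the toric algebra of graphical models. \emph{Annals of Statistics}, 34:1463--1492.

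\bibitem[Ghosh and Singh(1966)]{GS}
Ghosh, J.~K. and Singh, R. (1966). Unbiased estimation of location and scale parameters. \emph{Annals of Mathematical Statistics}, 37:1671--1675.

\bibitem[Gorham and Mackey(2015)]{GM15}
Gorham, J. and Mackey, L. (2015). Measuring sample quality with Stein's method. In \emph{Advances in Neural Information Processing Systems}, volume 28.

\bibitem[Gorham and Mackey(2017)]{GM17}
Gorham, J. and Mackey, L. (2017). Measuring sample quality with kernels. In \emph{Proceedings of the 34th International Conference on Machine Learning}, pages 1292--1301.

\bibitem[Haran et~al.(2026)]{Haran}
Haran, M., Kang, B., and Park, J. (2026). Algorithms for models with intractable normalizing functions. arXiv:2603.17460.

\bibitem[Kang et~al.(2021)]{Kang}
Kang, B., Hughes, J., and Haran, M. (2021). Measuring sample quality in algorithms for intractable normalizing function problems. arXiv:2109.05121.

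\bibitem[Lauritzen(1996)]{Lauritzen}
Lauritzen, S.~L. (1996). \emph{Graphical Models}. Oxford University Press.

\bibitem[Letac and Massam(2012)]{LM}
Letac, G. and Massam, H. (2012). Bayes factors and the geometry of discrete hierarchical loglinear models. \emph{Annals of Statistics}, 40:861--890.

\bibitem[Lukacs(1970)]{Lukacs}
Lukacs, E. (1970). \emph{Characteristic Functions}. Griffin, second edition.

\bibitem[Massam et~al.(2009)]{MLD}
Massam, H., Liu, J., and Dobra, A. (2009). A conjugate prior for discrete hierarchical log-linear models. \emph{Annals of Statistics}, 37:3431--3467.

\bibitem[Mattner(1993)]{Mattner}
Mattner, L. (1993). Some incomplete but boundedly complete location families. \emph{Annals of Statistics}, 21:2158--2162.

\bibitem[Nilsson and Passare(2013)]{NP}
Nilsson, L. and Passare, M. (2013). Mellin transforms of multivariate rational functions. \emph{Journal of Geometric Analysis}, 23:24--46.

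\bibitem[Smola(2026)]{Smola}
Smola, D.~M. (2026). MCMC can see can't see. arXiv:2610.20020.

\bibitem[Srinivasan et~al.(2024)]{Srinivasan}
Srinivasan, N., Sutton, M., Drovandi, C., and South, L.~F. (2024). The polynomial Stein discrepancy for assessing moment convergence. arXiv:2412.05135.

\bibitem[Wiener(1932)]{Wiener}
Wiener, N. (1932). Tauberian theorems. \emph{Annals of Mathematics}, 33:1--100.

\end{thebibliography}

\end{document}
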